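# A Nearly Optimal Variant of the Perceptron Algorithm for Every Fixed Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every distribution $D$ on the unit sphere of $\mathbb R^n$ we construct a perceptron-like algorithm, depending on $D$, which learns origin-centered halfspaces of margin $\gamma$ to error $\epsilon$ in one pass over

$$\tilde{\mathcal O}\left(\frac n\epsilon\,\min\Big\{\log\frac1\gamma,\;n\Big\}\right)$$

labeled examples, while keeping only

$$\tilde{\mathcal O}(n)$$

bits of memory. The hidden logarithmic factors depend on neither $D$ nor $\gamma$. If $1/\gamma$ is at most quasi-polynomial, both bounds are optimal up to logarithmic factors. For sample size and memory, this answers the question of Schmalhofer (2020) whether his algorithm for the uniform distribution has counterparts for other distributions. We also show that the monotone error of his algorithm characterizes the uniform distribution among smooth ones, up to linear maps.

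**Keywords:** Halfspace learning, perceptron, bounded memory, fixed distribution, Chow parameters

## 1. Introduction

There are two classical ways to learn a halfspace. One can store $\tilde{\mathcal O}(n/\epsilon)$ examples and solve a linear program (Blumer et al. (1989)), which takes at least quadratic memory. Or one can run the perceptron algorithm, which stores a single vector, but whose sample bound grows like $1/\gamma^2$ with the margin $\gamma$ (Novikoff (1962)).

For the uniform distribution on the sphere no choice is necessary. Improving on Baum (1990) and Servedio (1999), both Dasgupta et al. (2009) and Schmalhofer (2020) show that a perceptron with a suitable learning rate needs only $\tilde{\mathcal O}(n/\epsilon)$ examples. This nearly matches the lower bound in Long (1995). Schmalhofer (2020) asks how far the result extends, and whether the algorithm can be adapted to other distributions.

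For an arbitrary fixed distribution, nearly linear memory was known to be compatible with *polynomially* many examples. This follows from the simulation of statistical queries in Steinhardt et al. (2016) and Gonen et al. (2020), together with the bound on the statistical query dimension in Sherstov (2008). In related models, small memory provably has a price. Separating an unknown data set in one pass takes quadratic memory (Dagan et al. (2019)), and with adversarial counterexamples nearly linear memory forces a polynomial dependence on $1/\gamma$ (Blanchard (2024)). Table 1 compares the upper bounds.

Table 1: Sample size and memory for learning halfspaces.

| article | sample complexity | memory | distribution |
|---|---|---|---|
| Novikoff (1962) | $\tilde{\mathcal O}(1/(\gamma^2\epsilon))$ | one vector | arbitrary |
| Blumer et al. (1989) | $\tilde{\mathcal O}(n/\epsilon)$ | the sample | arbitrary |
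| Baum (1990) | $\tilde{\mathcal O}(n/\epsilon^3)$ | one vector | uniform |
| Servedio (1999) | $\tilde{\mathcal O}(n/\epsilon^2)$ | one vector | uniform |
| Dasgupta et al. (2009), Schmalhofer (2020) | $\tilde{\mathcal O}(n/\epsilon)$ | one vector | uniform |
| Steinhardt et al. (2016), Gonen et al. (2020) | $\mathrm{poly}(n/\epsilon)$ | $\tilde{\mathcal O}(n)$ bits | any fixed |
| this paper | $\tilde{\mathcal O}(\frac n\epsilon\min\{\log\frac1\gamma,n\})$ | $\tilde{\mathcal O}(n)$ bits | any fixed |

We show that every distribution has a perceptron whose sample size is nearly linear in $n/\epsilon$ and only logarithmic in $1/\gamma$. No symmetry, density or moment assumption is made. The result concerns information: the learner may depend on $D$, as usual in fixed-distribution learning, and we do not bound its running time.

Several ingredients are borrowed.

- Deciding the points of large margin first, and controlling outliers by a determinant, go back to Blum et al. (1998) and Dunagan and Vempala (2004). See also Diakonikolas et al. (2023).
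- Charging the cost of a round to the mass it decides is an idea of Hopkins et al. (2020).
- Bounded functions with prescribed Chow parameters are used in De et al. (2014).
- Lemma 4 is a form of an entropy estimate of Bourgain et al. (1989), and Lemma 6 is related to their sampling theorem.

The main new step is that perceptron updates on Chow parameters estimate the perceptron loss of *all* halfspaces, up to a constant factor and an additive term. The sample size is inversely linear in that term, rather than inversely quadratic.

Section 2 fixes the model and Section 3 develops the algorithm. In Section 4 we prove the main result, Theorem 2, which rests on Lemma 6. Section 5 gives consequences and the characterization of the uniform distribution. Section 6 lists open problems.

## 2. Preliminaries

Examples $x$ are drawn independently from a distribution $D$ on $S^{n-1}$, $n\ge2$. They are labeled by $f^*(x)=\operatorname{sign}\langle w^*,x\rangle$, where $\|w^*\|=1$. The *error* of a classifier is the $D$-measure of the set on which it differs from $f^*$. For a given accuracy $\epsilon$, the target has *margin* $\gamma$ if

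$$D\{x:|\langle w^*,x\rangle|<\gamma\}\le\epsilon/16 .$$

A learner uses $S$ *bits of memory* if between two examples it is in one of $2^S$ states. Its next state is a randomized function of the current state and example, and its output is a function of the final state. These functions may depend on $D$, but not on $w^*$. This is the branching program model in which memory lower bounds are proved (Raz (2016), Sharan et al. (2019)). For the uniform distribution, $\Omega(n/\epsilon)$ examples are necessary (Long (1995)), and so are $\Omega(n)$ bits, by counting the possible outputs.

The notation $\tilde{\mathcal O}$ hides powers of $\log(n/(\epsilon\delta))$. Throughout,

$$L:=\lceil\log_2(4096\,n/\epsilon)\rceil .$$

## 3. Zonoid Perceptron – The Algorithm

The *Chow vector* of a function $h:S^{n-1}\to[-1,1]$ is $c(h)=\mathbb E[h(x)x]$. The Chow vectors form a compact convex set, the *zonoid* of $D$, and

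$$\langle w^*,c(f^*)-c(h)\rangle=\mathbb E\big[\,|\langle w^*,x\rangle|\,|f^*(x)-h(x)|\,\big].$$

Adding a positive multiple of $f^*(x)x$ to $c(h)$ can only decrease the left-hand side. So we run the perceptron on Chow vectors instead of weight vectors. For the uniform distribution the zonoid is a ball, and the update $w\leftarrow w-2\langle w,x\rangle x$ of Schmalhofer (2020) crosses this ball along a chord.

For other distributions two obstacles appear. First, an example in a rare direction moves the vector far out of the zonoid. We therefore give each point a *learning rate* $u(x)\in(0,1]$. Second, the identity above says little about points of small margin. We therefore *decide* the points of large margin and continue on the set $U$ of undecided points.

**Parameters.** The algorithm works in phases $\mu=1,\frac12,\frac14,\dots$, each of which reduces $D(U)$ from at most $\mu$ to at most $\mu/2$. In phase $\mu$ we set

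$$K=\frac{128n}{\mu},\qquad \theta=\frac{\epsilon}{1600L^2\mu},\qquad k=\Big\lceil3\ln\frac1\theta\Big\rceil,$$

$$\delta'=\frac{\delta}{4096\,nL^2k},\qquad s=\Big\lceil\frac{108K}{\theta}\ln\frac{96K^2}{\theta^2\delta'}\Big\rceil .$$

Only phases with $\mu>\epsilon/4$ occur. Hence there are at most $L$ phases, $\ln(8K)\le L$ and $\theta L\le1/400$.

**Geometry.** For $x\in U$ write $z=u(x)x$. Let $\nu$ be the restriction of $D$ to $U$, together with $n$ auxiliary atoms of mass $1/K$ at which $z=\gamma^2e_1,\dots,\gamma^2e_n$. The total mass of $\nu$ is at most $2$. Define

$$M=\int zz^\top d\nu,\qquad A(w)=\int|\langle w,z\rangle|\,d\nu,\qquad A_0(w)=\int_U|\langle w,z\rangle|\,dD .$$

Because of the auxiliary atoms, $A$ is a norm and $M\succeq(\gamma^4/K)I$. From now on, for $h:U\to[-1,1]$,

$$c(h)=\int_U hz\,dD,\qquad \ell_h(w)=\int_U\big(|\langle w,z\rangle|-h\langle w,z\rangle\big)\,dD=A_0(w)-\langle w,c(h)\rangle .$$

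The zonoid $Z=\{c(h)\}$ has support function $A_0$. The function $\ell^*:=\ell_{f^*}$ is twice the perceptron loss, and $\ell^*(w^*)=0$. For each $c\in\mathbb R^n$ fix a function $h_c$ whose Chow vector is closest to $c$ in the norm dual to $A$.

**Damping.** To *damp* $u$, repeatedly halve it on the set $O=\{x\in U:z^\top M^{-1}z>K\}$ and recompute $M$. If this does not stop, take the pointwise limit.

**Rounding.** Let $[c]$ be obtained by rounding the coordinates of $M^{-1/2}c$ to multiples of $\theta/(6(s+1)\sqrt{nK})$ and multiplying by $M^{1/2}$. Call $\tilde v$ *close* to $v$ if

$$\nu\{|\langle v-\tilde v,z\rangle|>1/4\}\le\theta/(8K).$$

For each integer $a\ge1$ fix a smallest set $\mathcal N_a$ that contains a close vector for every $v$ with $A(v)\le a/K$.

**Algorithm 1: ZONOIDPERCEPTRON**

Start with $U=S^{n-1}$. For $\mu=1,\frac12,\dots$, as long as $\mu>\epsilon/4$, reset $u\equiv1$ and repeat the following *round* while $D(U)>\mu/2$.

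1. Damp $u$ and set $c\leftarrow0$.
2. Repeat the following *batch* $k$ times.
   - Set $h\leftarrow h_c$ and then $c\leftarrow[c(h)]$.
   - Read $s$ labeled examples $(x,y)$. If $x\in U$, predict $+1$ with probability $(1+h(x))/2$ and $-1$ otherwise. If this prediction is wrong, update
   $$c\leftarrow c+\big[u(x)\,y\,x/s\big].$$
3. With $h=h_c$, let $w$ maximize the concave function
$$\Psi(w)=\int_U\min\{h\langle w,z\rangle,1\}\,dD-\frac{A(w)}4-\frac{\ell_h(w)}{16\theta}.$$
4. Let $m=\int_U\min\{|\langle w,z\rangle|,1\}\,dD$. Choose $\tau\in[\frac1{8K},1]$ such that
$$\tau\cdot D\{x\in U:|\langle w,z\rangle|\ge\tau\}\ge m/(2L).$$
5. Set $v=w/\tau$ and $a=\lceil KA(v)\rceil$. Choose $\tilde v\in\mathcal N_a$ close to $v$. *Record* $a$ and the index of $\tilde v$.
6. Decide $C=\{x\in U:|\langle\tilde v,z\rangle|\ge1/2\}$ by $\operatorname{sign}\langle\tilde v,z\rangle$, and set $U\leftarrow U\setminus C$.

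Finally, decide the rest of $U$ by $+1$. Return any halfspace that differs from the decisions on measure at most $\epsilon/2$.

The algorithm aborts if a step is impossible or if it would exceed the bounds of Theorem 2. Given $D$, the records determine $\mu$, $U$, $u$, $M$ and all decisions. So only the records, the current $c$, its value at the end of the previous batch, and two counters have to be stored.

**Proposition 1 (first properties)** *After Step 1 of any round the following hold.*

*(a) Every point of $\nu$ satisfies $z^\top M^{-1}z\le K$. Consequently, for all $w$,*

$$\sqrt{w^\top Mw}\le\sqrt K\,A(w)\qquad\text{and}\qquad|\langle w,z\rangle|\le K A(w).\tag{1}$$

*(b) If the target has margin $\gamma\le1/2$, then $A_0(w^*)\ge\gamma^2\mu/8$ and $A(w^*)\le\frac{17}{16}A_0(w^*)$.*

**Proof** (a) Since $M\succeq(\gamma^4/K)I$, the bound holds at the auxiliary atoms, and $u(x)$ is halved only while $u(x)>\gamma^2$. Thus every $x$ eventually stays outside $O$, and the bound passes to the limit. Cauchy–Schwarz gives $|\langle w,z\rangle|\le\sqrt{K\,w^\top Mw}$. Hence

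$$w^\top Mw=\int\langle w,z\rangle^2d\nu\le\sqrt{K\,w^\top Mw}\;A(w),$$

which yields (1).

(b) During a phase $M$ only decreases. Its trace is initially at most $\mu+n\gamma^4/K$, and its eigenvalues never fall below $\gamma^4/K$. So $\ln\det M$ decreases in total by at most

$$n\ln(1+128\gamma^{-4})\le12\,n\ln(1/\gamma).$$

Halving $u$ on $O$ subtracts $\Delta=\frac34\int_Ozz^\top dD$ from $M$. By concavity, this lowers $\ln\det M$ by at least $\operatorname{tr}(M^{-1}\Delta)\ge\frac34K\,D(O)$. Therefore the measures of all sets $O$ of the phase sum to at most $\frac\mu8\ln(1/\gamma)$.

A point with $u(x)<\gamma$ belongs to more than $\ln(1/\gamma)$ of these sets, so such points have measure at most $\mu/8$. The points with $|\langle w^*,x\rangle|<\gamma$ have measure at most $\mu/4$. As $D(U)>\mu/2$, measure at least $\mu/8$ remains, and on it $|\langle w^*,z\rangle|\ge\gamma^2$. This proves the first claim. The second follows from $A(w^*)-A_0(w^*)\le n\gamma^2/K=\gamma^2\mu/128$. ■

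## 4. Zonoid Perceptron – Analysis

We now turn to the main result.

**Theorem 2** *Let $D$ be any distribution on $S^{n-1}$, let $\epsilon,\delta\in(0,1]$ and $\gamma\in(0,1/2]$. For every target of margin $\gamma$,* ZONOIDPERCEPTRON *returns with probability at least $1-\delta$ a halfspace of error at most $\epsilon$. It reads*

$$\mathcal O\left(\frac n\epsilon\cdot\min\Big\{\log\frac1\gamma,\;nL\Big\}\cdot L^4\Big(L+\log\frac1\delta\Big)\right)$$

*examples and uses $\mathcal O(nL^3+n\log\log(4/\delta))$ bits of memory.*

The theorem follows once we know that each round is accurate, makes progress, and is cheap to record.

**Lemma 3 (one round)** *Let the target have margin $\gamma$. Conditioned on the past, with probability at least $1-k\delta'$ all steps of a round are possible and*

*(a) the wrongly decided part of $C$ has measure at most $400\,\theta L\,D(C)$,*

*(b) $\int_{U\setminus C}|\langle w^*,z\rangle|\,dD\le\frac23A_0(w^*)$,*

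*(c) $1\le a\le32KL\,D(C)$, and the record has $\mathcal O(aL)$ bits.*

### 4.1. Proof of Theorem 2 with Lemma 3

**Proof** [Theorem 2] Suppose that the rounds succeed in the sense of Lemma 3. The sets $C$ of a phase are disjoint and have total measure at most $\mu$. By (c), the numbers $a\ge1$ of the phase sum to at most $32KL\mu=4096\,nL$. Hence the algorithm stops within $4096\,nL^2$ rounds. By the union bound, all these rounds succeed with probability at least $1-\delta$.

*Error.* By (a), each phase decides measure at most $400\,\theta L\mu=\epsilon/(4L)$ wrongly. At the end $D(U)\le\epsilon/4$. So the decisions have error at most $\epsilon/2$. The target qualifies for the final step, and every halfspace that qualifies has error at most $\epsilon$.

*Examples.* At the start of a phase $A_0(w^*)\le\mu$. Damping does not increase this quantity, and by (b) each round multiplies it by at most $2/3$. By Proposition 1(b) it is at least $\gamma^2\mu/8$ in every round. Thus a phase has $\mathcal O(\min\{\log(1/\gamma),nL\})$ rounds. There are at most $L$ phases, and a round reads $ks$ examples, where

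$$k=\mathcal O(L),\qquad s=\mathcal O\Big(\frac{nL^2}\epsilon\Big(L+\log\frac1\delta\Big)\Big).$$

*Memory.* By (c), all records together take $\mathcal O(nL^3)$ bits. By Proposition 1(a) we always have $\|M^{-1/2}c\|\le3\sqrt K$. So each rounded coordinate, and each counter, takes $\mathcal O(\log(snK/\theta))=\mathcal O(L+\log\log(4/\delta))$ bits. ■

### 4.2. Proof of Lemma 3 with Lemma 6

We need two preparations. The first bounds the length of a record.

**Lemma 4 (size of the nets)** $\log|\mathcal N_a|=\mathcal O(aL)$.

**Proof** Let $G$ be a standard Gaussian vector. We use Sudakov's inequality and its dual (Ledoux and Talagrand (1991), Section 3.3):

- A bounded set $T$ is covered by $\exp\mathcal O\big((\mathbb E\sup_{v\in T}\langle G,v\rangle)^2/r^2\big)$ Euclidean balls of radius $r$.
- For any norm $\|\cdot\|'$, a Euclidean ball of radius $r$ is covered by $\exp\mathcal O\big((r\,\mathbb E\|G\|'/r')^2\big)$ balls of $\|\cdot\|'$-radius $r'$.

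Choose coordinates in which $M=I$, so that $\|z\|^2\le K$. Let $q=\lceil\log_2(8K/\theta)\rceil=\mathcal O(L)$, and let $\|v\|_q$ be the $L_q(\nu)$-norm of $\langle v,z\rangle$. Gaussian moments give $\mathbb E\|G\|_q\le2\sqrt{qK}$. By Hölder's inequality and (1),

$$\langle G,v\rangle=\int\langle G,z\rangle\langle v,z\rangle\,d\nu\le\|G\|_q\,K^{1/q}A(v)\le2\|G\|_q\,A(v).$$

Take $T=\{v:A(v)\le a/K\}$, $r=\sqrt{a/K}$ and $r'=1/8$. The two inequalities together cover $T$ by $\exp\mathcal O(aq)$ balls of $\|\cdot\|_q$-radius $1/8$. If $\|v-\tilde v\|_q\le1/8$, Markov's inequality gives $\nu\{|\langle v-\tilde v,z\rangle|>1/4\}\le2^{-q}$, so $\tilde v$ is close to $v$. ■

The second preparation says that the single vector $c$ describes the loss of every halfspace.

**Lemma 5 (loss of all halfspaces)** *With probability at least $1-k\delta'$, the function $h$ in Step 3 satisfies*

$$\ell_h(w^*)\le4\theta A(w^*)\qquad\text{and}\qquad\ell^*(w)\le3\ell_h(w)+3\theta A(w)\quad\text{for all }w.$$

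**Proof** Consider one batch with its function $h$. The prediction at $x\in U$ is wrong with probability $p(x)=|f^*(x)-h(x)|/2$. Let $I_i$ indicate that the $i$-th example causes an update, and let

$$\xi=\frac1s\sum_{i=1}^sI_iy_iz_i-\int_Up\,f^*z\,dD .$$

The next lemma, proved in Section 4.3, controls this deviation.

**Lemma 6 (deviation of a batch)** *With probability at least $1-\delta'$, simultaneously for all $w$,*

$$|\langle w,\xi\rangle|\le\frac16\int_Up\,|\langle w,z\rangle|\,dD+\frac\theta3A(w).$$

Assume this event. Since $pf^*=(f^*-h)/2$, the batch ends with $c=\frac12(c(h)+c(f^*))+\xi$, up to $s+1$ rounding errors. By (1), these errors change $\langle w,c\rangle$ by at most $\theta A(w)/6$ in total. Comparing both $f^*$ and $h$ with $\operatorname{sign}\langle w,z\rangle$ gives

$$\int_Up\,|\langle w,z\rangle|\,dD\le\tfrac12\big(\ell_h(w)+\ell^*(w)\big).$$

Therefore, for all $w$,

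$$\Big|A_0(w)-\langle w,c\rangle-\frac{\ell_h(w)+\ell^*(w)}2\Big|\le\frac{\ell_h(w)+\ell^*(w)}{12}+\frac\theta2A(w).\tag{2}$$

In particular $\langle w,c\rangle\le A_0(w)+\frac\theta2A(w)$. The right-hand side is the support function of the $\theta/2$-neighborhood of $Z$ in the norm dual to $A$, so $c$ lies in this neighborhood. The next function $h'=h_c$ thus satisfies $|\langle w,c-c(h')\rangle|\le\frac\theta2A(w)$. With (2) we obtain, as functions of $w$,

$$\tfrac5{12}(\ell_h+\ell^*)-\theta A\;\le\;\ell_{h'}\;\le\;\tfrac7{12}(\ell_h+\ell^*)+\theta A.\tag{3}$$

With probability at least $1-k\delta'$ this holds for all batches. The left inequality for the last batch gives the second claim, because $\ell_h\ge0$. For the first claim, iterate the right inequality at $w^*$, where $\ell^*(w^*)=0$. Initially $\ell_h=A_0\le A$, so in the end

$$\ell_h(w^*)\le\big((7/12)^k+\tfrac{12}5\theta\big)A(w^*)\le4\theta A(w^*).\qquad■$$

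**Proof** [Lemma 3] Assume the conclusion of Lemma 5. A maximizer $w$ of $\Psi$ exists, since $\Psi$ is continuous and $\Psi\le1-A/4$. We compare $w$ first with $w+tw^*$ and then with $0$.

Write $h\langle w^*,z\rangle=|\langle w^*,z\rangle|-d$, where $d\ge0$ and $\int_Ud\,dD=\ell_h(w^*)$. The function $\min\{\cdot,1\}$ is $1$-Lipschitz, while $A$ and $\ell_h$ are sublinear. Dividing $\Psi(w+tw^*)-\Psi(w)\le0$ by $t$ and letting $t\downarrow0$ therefore yields

$$\int_{\{x\in U:\ h\langle w,z\rangle<1\}}|\langle w^*,z\rangle|\,dD\;\le\;\ell_h(w^*)+\frac{A(w^*)}4+\frac{\ell_h(w^*)}{16\theta}\;\le\;\frac9{16}A(w^*).\tag{4}$$

By Proposition 1(b) this is less than $A_0(w^*)$. So some $x\in U$ has $|\langle w,z\rangle|\ge1$, and (1) gives $A(w)\ge1/K$.

Next, $\Psi(w)\ge\Psi(0)=0$ implies $A(w)/4+\ell_h(w)/(16\theta)\le m$. With Lemma 5 we get

$$1/K\le A(w)\le4m\qquad\text{and}\qquad\ell^*(w)\le48\,\theta m.\tag{5}$$

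Let $F(\tau)=D\{x\in U:|\langle w,z\rangle|\ge\tau\}$, so that $m=\int_0^1F(\tau)\,d\tau$. By (5), the range $\tau\le1/(8K)$ contributes at most $m/2$. If $\tau F(\tau)<m/(2L)$ held on the remaining range, that range would contribute less than $m\ln(8K)/(2L)\le m/2$. Hence Step 4 is possible. For the chosen $\tau$ and $\alpha=F(\tau)$, (5) gives

$$1/K\le A(v)\le8L\alpha\qquad\text{and}\qquad\ell^*(v)\le96\,\theta L\alpha.\tag{6}$$

Let $E=\{x\in U:|\langle v-\tilde v,z\rangle|>1/4\}$. By closeness and (6), $D(E)\le\theta/(8K)\le\theta L\alpha$. Outside $E$, every point of $U$ with $|\langle v,z\rangle|\ge1$ belongs to $C$. Thus $D(C)\ge\alpha/2$.

(a) A wrongly decided point outside $E$ has $f^*(x)\langle v,z\rangle\le-1/4$. Such points have measure at most $2\ell^*(v)$. Including $E$, the wrongly decided measure is at most $193\,\theta L\alpha\le400\,\theta L\,D(C)$.

(b) A point of $U\setminus(C\cup E)$ has $|\langle w,z\rangle|<\tau\le1$, so it is covered by (4). By (1), the set $E$ contributes at most $D(E)\,KA(w^*)\le A(w^*)/16$. The sum is at most $\frac58A(w^*)\le\frac23A_0(w^*)$.

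(c) By (6), $1\le a\le2KA(v)\le16KL\alpha\le32KL\,D(C)$. Write $a$ in unary and apply Lemma 4. ■

### 4.3. Proof of Lemma 6

**Proof** [Lemma 6] A union bound over $w$ would cost an extra factor $n$. Instead we represent $\xi$ as the Chow vector of a small function, using a matrix which the learner does not have to know. Put $p=0$ on the auxiliary atoms, and let

$$N=\int(p+\theta)\,zz^\top d\nu\succeq\theta M,\qquad r(z)=z^\top N^{-1}\xi .$$

Then, for every $w$,

$$\langle w,\xi\rangle=w^\top NN^{-1}\xi=\int(p+\theta)\,\langle w,z\rangle\,r(z)\,d\nu.\tag{7}$$

Fix a point $z$ of $\nu$. Then $r(z)$ is the centered average of the independent variables $X_i=I_iy_i\,z^\top N^{-1}z_i$. By Proposition 1(a) and Cauchy–Schwarz, $|X_i|\le K/\theta$. The second moment obeys the same bound:

$$\mathbb E[X_i^2]=z^\top N^{-1}\Big(\int p\,z'z'^\top d\nu\Big)N^{-1}z\le z^\top N^{-1}z\le K/\theta .$$

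Bernstein's inequality gives $\mathbb P[\,|r(z)|>1/6\,]\le2\exp(-s\theta/(108K))$.

Let $B=\{|r|>1/6\}$. Since $\nu$ has mass at most $2$, Fubini's theorem and Markov's inequality show that with probability at least $1-\delta'$,

$$\nu(B)\le\frac4{\delta'}\exp\Big(-\frac{s\theta}{108K}\Big)\le\frac{\theta^2}{24K^2}.$$

This event does not involve $w$. The part of (7) outside $B$ has absolute value at most

$$\frac16\int_Up\,|\langle w,z\rangle|\,dD+\frac\theta6A(w).$$

On $B$ we use $p+\theta\le2$, $|r|\le2K/\theta$ and (1). That part is at most $\frac{4K^2}\theta A(w)\,\nu(B)\le\frac\theta6A(w)$. ■

## 5. Consequences and Limits

### 5.1. Targets without a given margin

**Corollary 7** *With $\tilde{\mathcal O}(n)$ bits of memory one can $(\epsilon,\delta)$-learn*

*(a) under any fixed $D$, every halfspace whose hyperplane has measure zero, from $\tilde{\mathcal O}(n^2/\epsilon)$ examples,*

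*(b) under any fixed $D$, a uniformly random target, from $\tilde{\mathcal O}(n/\epsilon)$ examples,*

*(c) under any fixed distribution on $\{-1,1\}^n$, every threshold function with integer weights of size at most $W$, from $\tilde{\mathcal O}(n\log(2W)/\epsilon)$ examples,*

*(d) under the uniform distribution on $\{-1,1\}^n$, every threshold function, from $\tilde{\mathcal O}(n/\epsilon)$ examples.*

**Proof** We apply Theorem 2 with $\epsilon/2$ and $\delta/2$.

For (b), every $x$ satisfies $\mathbb P_{w^*}[|\langle w^*,x\rangle|<\gamma]\le\gamma\sqrt n$. By Markov's inequality, the target has margin $\epsilon\delta/(64\sqrt n)$ with probability at least $1-\delta/2$.

For (c), take a half-integer threshold and append a constant coordinate. After normalization the margin is $1/\mathrm{poly}(nW)$.

For (a) and (d), note that the algorithm reads at most $T=\tilde{\mathcal O}(n^2/\epsilon)$ examples, whatever $\gamma$ is. Let $\epsilon'=\min\{\epsilon/2,\delta/(2T)\}$. It suffices that $f^*$ is $\epsilon'$-close to a halfspace of margin $\gamma$, because with probability at least $1-\delta/2$ the two label all examples alike.

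The class in (a) has finite VC dimension, so it contains a finite $\epsilon'$-net under $D$. Each member of the net has positive margin, and we take the smallest of these margins. For (d), De et al. (2014) show that every threshold function is $\epsilon'$-close to one with integer weights of size $\sqrt n\,(1/\epsilon')^{\mathcal O(\log^2(1/\epsilon'))}$. Now use the margin from (c). ■

### 5.2. Classes of distributions

The learner does not need to know the distribution exactly.

**Proposition 8** *For $\Lambda\ge1$, a single learner works for all $D'$ with $D/\Lambda\le D'\le\Lambda D$. The bounds of Theorem 2 grow by a factor $\mathrm{poly}(\Lambda)$, and the margin is measured under $D$ at accuracy $\epsilon/\Lambda^3$.*

**Proof** Use $\epsilon/\Lambda^3$ in place of $\epsilon$. Run $k=\lceil3\Lambda^2\ln(1/\theta)\rceil$ batches, divide each update by $\Lambda$, and use $\theta/\Lambda^2$ in place of $\theta$ in the definitions of $s$ and $[\cdot]$.

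Let $\rho=\frac1{2\Lambda}\frac{dD'}{dD}$, which lies in $[\frac1{2\Lambda^2},\frac12]$. The proof of Lemma 6 applies with $p=\rho\,|f^*-h|$ and $\theta/\Lambda^2$. Up to rounding, a batch now ends in expectation at the Chow vector of $(1-\rho)h+\rho f^*$. The derivation of (3), with $\rho$ kept under the integrals, gives

$$\frac5{12\Lambda^2}\,\ell^*-\frac{\theta A}{\Lambda^2}\;\le\;\ell_{h'}\;\le\;\Big(1-\frac5{12\Lambda^2}\Big)\ell_h+\ell^*+\frac{\theta A}{\Lambda^2}.$$

So Lemma 5 holds with an extra factor $\Lambda^2$ in its second bound. This affects only part (a) of Lemma 3, and the decisions have error at most $\epsilon/(2\Lambda)$ under $D$. Return a halfspace within that distance of them. Its error under $D'$ is at most $\epsilon$. ■

### 5.3. Monotone updates

The update of Schmalhofer (2020) corrects each counterexample without ever increasing the error. This property does not carry over. Let $d(w,w')$ be the $D$-measure of the set where the two halfspaces differ. It depends only on the symmetrization of $D$. We say that $D$ has a *monotone update* if, whenever $\langle w,x\rangle<0$, there is a unit vector $w'$ with $\langle w',x\rangle\ge0$ and

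$$d(w',w^*)\le d(w,w^*)\quad\text{for all }w^*\text{ with }\langle w^*,x\rangle>0.\tag{8}$$

The following result is in the spirit of the theorem on flat bisectors in Busemann (1955).

**Theorem 9** *Let $n\ge4$ and let $D$ have a smooth, positive, even density $\varphi$. Then $D$ has a monotone update if and only if it is the image of the uniform distribution under $x\mapsto Tx/\|Tx\|$ for an invertible matrix $T$.*

**Proof** For such an image, reflect in the coordinates in which the distribution is uniform.

Conversely, assume (8). The metric $d$ is comparable to the angle and additive along great-circle arcs. Fix a unit vector $o$. Uniformly for bounded $a,b\in o^\perp$,

$$\lim_{t\downarrow0}\frac{d(o+ta,o+tb)}t=\|a-b\|_o:=\int_{S^{n-1}\cap o^\perp}|\langle a-b,x\rangle|\,\varphi(x)\,dx .$$

This norm is differentiable away from $0$.

Fix a unit vector $x\in o^\perp$, let $H=o^\perp\cap x^\perp$, and update $w=o-tx$ with $x$. By continuity, (8) extends to $\langle w^*,x\rangle=0$. Taking $w^*=o$ shows that $w'$ is a positive multiple of $o+tb_t$ with bounded $b_t\in o^\perp$. A limit point $b$ of the $b_t$ satisfies $\langle b,x\rangle\ge0$ and

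$$\|q-b\|_o\le\|q+x\|_o\quad\text{for all }q\in H .$$

Replace $q$ by $\pm Rq$ and let $R\to\infty$. It follows that the derivative of the norm in direction $b+x\notin H$ vanishes at every nonzero $q\in H$. By convexity, the projection onto $H$ along $b+x$ has norm one. A normed space of dimension at least three in which every hyperplane admits such a projection is Euclidean (James (1947)).

Hence $d$ is the distance of a smooth Riemannian metric whose geodesics are the great circles. By Beltrami's theorem such a metric has constant curvature, so it is isometric to a round sphere. The isometry maps great circles to great circles. By the fundamental theorem of projective geometry it is induced by a linear map $S$, and so $d(w,w')=\sphericalangle(Sw,Sw')/\pi$.

This is the metric of the image of the uniform distribution under $T=S^\top$. Finally, the norms $\|\cdot\|_o$ determine $\varphi$, because the cosine transform is injective on even functions. ■

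## 6. Conclusions and Open Problems

Nearly optimal sample size with nearly linear memory is not a peculiarity of the uniform distribution. It is attainable under every fixed distribution, unless the margin is smaller than quasi-polynomial. A memoryless update with monotone error, on the other hand, exists among smooth distributions only for linear images of the uniform one.

We have not been able to remove the margin completely. For arbitrary targets our bound is $\tilde{\mathcal O}(n^2/\epsilon)$. Do $\tilde{\mathcal O}(n/\epsilon)$ examples always suffice with $\tilde{\mathcal O}(n)$ bits, or is there a fixed distribution with a polynomial trade-off?

The running time also remains open. The algorithm evaluates integrals with respect to $D$ and searches the nets $\mathcal N_a$. For which distributions can its guarantees be achieved in time $\tilde{\mathcal O}(n^2/\epsilon)$?

## References

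E. B. Baum. The perceptron algorithm is fast for nonmalicious distributions. *Neural Computation*, 2(2), 1990.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In *FOCS*, 2024.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36(4), 1989.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162, 1989.

H. Busemann. *The Geometry of Geodesics*. Academic Press, 1955.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

S. Dasgupta, A. T. Kalai, and C. Monteleoni. Analysis of perceptron-based active learning. *JMLR*, 10, 2009.

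A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 61(2), 2014.

I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *STOC*, 2023.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 68(2), 2004.

A. Gonen, S. Lovett, and M. Moshkovitz. Towards a combinatorial characterization of bounded-memory learning. In *NeurIPS*, 2020.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning partitions almost optimally. In *FOCS*, 2020.

R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.*, 53, 1947.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

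P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, 6(6), 1995.

A. B. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.

M. Schmalhofer. A nearly optimal variant of the perceptron algorithm for the uniform distribution on the unit sphere. In *COLT*, 2020.

R. A. Servedio. On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. In *COLT*, 1999.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. In *STOC*, 2019.

A. A. Sherstov. Halfspace matrices. *Computational Complexity*, 17(2), 2008.

J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. In *COLT*, 2016.
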